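\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Rerm}{R_{\mathrm{ERM}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Generalisation without the Annealed Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what the distribution of risks, $\rho$, guarantees about a classifier drawn at random from those that fit the training set. For every $\rho$ and every sample size, we give a formula for the worst-case probability that the risk exceeds $\epsilon$. It is accurate up to a factor of $6/5$ and a shift of one training example, and it assumes nothing about correlations between hypotheses. For the $\beta$-Risk model with attunement $a$ and small $\epsilon$, the number of examples needed for confidence $1-\delta$ is $(a/\epsilon)\ln(a/\delta)$ to leading order; we also find the next term. This replaces the annealed PAC bound of Marcu and Pr\"ugel-Bennett by a sharp unconditional one, and refutes their conjecture that the annealed bound is conservative. We then find the exact threshold, for large $a$, of the best possible rule for selecting a hypothesis. For small $\epsilon$ it is $3.3509\ldots$ times the annealed prediction $a/\epsilon$, and it is attained by tolerating a few training errors.
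\end{abstract}

\section{Introduction}

A learning machine with a large capacity can fit its training set in many ways, and some of these fits generalise badly. This need not matter if the bad fits are rare. \citet{marcu} proposed to measure their rarity through the distribution, $\rho$, of the risk of a randomly chosen hypothesis. They studied Gibbs learning, which returns a random hypothesis among those with the least training error, and singled out the exponent $a$ in $\rho(r)\propto r^{a-1}$, $r\to0$, which they called the \emph{attunement}. Their PAC bound (Lemma~1 of their paper) says that if $\rho=\Beta(a,a)$, then
\begin{equation}\label{eq:source}
 m\ \ge\ \frac{2\,(a+\ln(1/\delta))}{\epsilon}+a+1
\end{equation}
examples give a risk below $\epsilon$ with probability at least $1-\delta$. They also obtained an expected risk asymptotic to $a/m$.

Both conclusions rest on the \emph{annealed approximation}, the assumption that every training set is fitted by exactly a fraction $(1-r)^m$ of the hypotheses of risk $r$. In reality this fraction is random, because different hypotheses make correlated errors. Marcu and Pr\"ugel-Bennett conjectured that their bound is nevertheless on the safe side. The same view is taken by \citet{belcher}. \citet{martinetz} reduce the question to the sign of a certain covariance, and find the favourable sign in their experiments.

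Here we remove the approximation by maximising the probability of failure over all learning scenarios with a given $\rho$. The maximum is nearly attained when the good hypotheses make nested errors and the bad hypotheses make independent errors. A single unlucky example can then eliminate almost all of the good hypotheses, while the bad ones disappear only at the average rate. This gives a formula for the worst case which is as easy to evaluate as the annealed one. It shows that the conjecture is false, that $\rho$ still controls generalisation without any reference to capacity, and that the price of correlations is a factor of $\ln a$ in the expected risk. We also show that changing the rule for selecting a hypothesis removes this factor but cannot restore~\eqref{eq:source}.

Section~\ref{sec:framework} states the general formula and applies it to the $\beta$-Risk model. Section~\ref{sec:worst} proves the formula. Section~\ref{sec:rule} turns to arbitrary selection rules. The remaining proofs are in the appendices: the PAC bound in Appendix~\ref{app:pac}, the expected risk in Appendix~\ref{app:mean} and the optimal threshold in Appendix~\ref{app:rule}.

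The annealed approximation comes from statistical mechanics, where it has long been known to be unreliable for some problems \citep{seung}. \citet{hkst} derived rigorous learning curves from the number of hypotheses at each risk, for the worst consistent member of a finite class. For particular models the risk of a typical consistent classifier has been computed by \citet{theisen} and \citet{chen}. The closest general bounds for Gibbs learning are of PAC-Bayesian type \citep{mcallester,blanchard,maurer}. They involve the logarithm of the prior mass of the consistent hypotheses, and for attunement $a$ they lead to a sample size of order $(a/\epsilon)\ln(a/(\epsilon\delta))$. The bounds of \citet[Section~3]{buzaglo} and \citet[Section~2]{linse} are stated in terms of the mass of perfect hypotheses, which is zero in the $\beta$-Risk model. Our bound removes the term $\ln(1/\epsilon)$, has the exact leading constant, and comes with a converse for every $\rho$. For learners that tolerate training errors, the order $a/m$ is known from the localised bounds of \citet[Section~1.3.3]{catoni}. In that setting our contribution is the matching lower bound for all selection rules.

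\section{Framework}\label{sec:framework}

A \emph{scenario} consists of a hypothesis space $\Hs$ with a probability measure $\mu$, a distribution of examples, and a $0$--$1$ loss that is jointly measurable in the hypothesis and the example. The risk $R_h$ is the probability that $h$ errs on a random example. We write $\rho$ for the law of $R_h$ when $h\sim\mu$, and also for its density if it has one, and we put $F(r)=\mu\{h:R_h\le r\}$. When constructing scenarios we only say on which inputs each hypothesis errs. To obtain a balanced binary classification problem, append a random sign to the input, use it as the label, and let a hypothesis output the opposite sign when it is to err.

Given $m\ge1$ independent examples, let $L_h$ be the number of errors made by $h$, and let $V=\{h:L_h=0\}$. Gibbs learning draws $h$ from $\mu$ conditioned on $V$, and $\Rerm$ denotes the risk of this draw. Probabilities refer to both the training set and the draw. If $\mu(V)=0$ the output may be arbitrary. This event has probability zero whenever $F(r)>0$ for all $r>0$: by Markov's inequality, the whole mass of $\{R_h\le r\}$ is eliminated with probability at most $mr$.

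For $0<\epsilon<1$, the best guarantee that can be deduced from $\rho$ is
\[
 \Delta_m(\rho,\epsilon)=\sup\,\P(\Rerm>\epsilon),
\]
where the supremum runs over all scenarios with risk distribution $\rho$. Let $U_m$ be the minimum of $m$ independent uniform variables on $[0,1]$, and define
\[
 W_m=\int_{(\epsilon,1)}(1-r)^m\,\rho(\dd r),\qquad
 q_m(w)=\E\left[\frac{w}{w+F(\min\{U_m,\epsilon\})}\right].
\]

\begin{theorem}\label{thm:main}
For every probability distribution $\rho$ on $[0,1]$, every $\epsilon\in(0,1)$ with $\rho((\epsilon,1))>0$, and every $m\ge1$,
\[
 q_m(W_m)\ \le\ \Delta_m(\rho,\epsilon)\ \le\ \tfrac65\,q_m(W_{m-1}).
\]
\end{theorem}

The shift from $W_m$ to $W_{m-1}$ amounts to one training example. Indeed, comparing the densities of $U_m$ and $U_{m-1}$ gives $q_m(W_{m-1})\le\frac{m}{m-1}q_{m-1}(W_{m-1})$ for $m\ge2$.

The annealed approximation predicts the failure probability
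\[
 \frac{W_m}{\int(1-r)^m\rho(\dd r)}=\frac{W_m}{W_m+\E F(\min\{U_m,\epsilon\})}.
\]
Thus the worst case is obtained, to the accuracy of the theorem, by moving an expectation from the denominator to the outside. By Jensen's inequality this can only increase the answer.

\subsection{Classification: $\beta$-Risk Model}

We call $\rho$ \emph{$a$-regular} if it has a density for which $\rho(r)/r^{a-1}$ is non-increasing on $(0,1)$. Then $F(r)/r^a$ is also non-increasing, so $F(r)\ge r^a$. The $\beta$-Risk model, $\rho=\Beta(a,b)$, is $a$-regular when $b\ge1$. So is the distribution $\rho(r)\propto\sin^{p-2}(\pi r)$ of the realisable perceptron with $p$ Gaussian features, with $a=p-1$.

Let $m^*$ be the least integer such that $\Delta_m(\rho,\epsilon)\le\delta$ for all $m\ge m^*$, and put
\[
 \lambda=\ln\frac1{1-\epsilon},\qquad
 \Lambda=\ln\frac a\delta+\Bigl(1-\frac1a\Bigr)\ln\ln\frac a\delta .
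\]
Note that $\epsilon\le\lambda\le\epsilon/(1-\epsilon)$.

\begin{theorem}\label{thm:pac}
Let $a\ge2$ and $0<\delta\le1/4$.
\begin{enumerate}
\item[(i)] In every scenario with an $a$-regular risk distribution, $\P(\Rerm>\epsilon)\le\delta$ whenever $m\ge1+a(\Lambda+3)/\lambda$.
\item[(ii)] If $\rho=\Beta(a,b)$ with $1\le b\le a$, and if $\epsilon\le1/2$ and $\ln(a/\delta)\ge5$, then
\[
 \frac a\lambda\,(\Lambda-4)\ \le\ m^*\ \le\ \frac a\lambda\,(\Lambda+4).
\]
\end{enumerate}
\end{theorem}

There are two differences from~\eqref{eq:source}. The attunement enters as $a\ln a$, and it multiplies the confidence term $\ln(1/\delta)$. No change of constants can therefore make~\eqref{eq:source} valid for Gibbs learning. The failure is already severe for moderate parameters. For $a=b=100$, $\epsilon=0.01$ and $\delta=0.001$, the bound~\eqref{eq:source} asks for $21\,483$ examples. With that many examples, there is a scenario in which $\P(\Rerm>\epsilon)>0.9999$ (see Appendix~\ref{app:pac}).

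The prediction $\E\Rerm\sim a/m$ fares somewhat better. It is an upper bound on average over sample sizes, although a fixed scenario can exceed it by a factor of about $\ln a$ infinitely often. Write $\bar R_m$ for the expected risk after $m$ examples, and $\bar R_0$ for the mean of $\rho$.

\begin{theorem}\label{thm:mean}
Let $\rho$ be $a$-regular with $a\ge3$. In every scenario, for all $m\ge2$,
\[
 \bar R_m\le\frac{a\,(\ln a+\ln\ln a+4)}{m-1}
 \qquad\text{and}\qquad
 \sum_{k=0}^{m-1}\bar R_k\le\sum_{k=1}^m\frac ak .
\]
If $\rho(r)/r^{a-1}$ is also bounded, there is a single scenario with risk distribution $\rho$ for which
\[
 \limsup_{m\to\infty}\,m\bar R_m\ \ge\ \bigl(1-2/\sqrt a\bigr)\,a\ln a .
\]
\end{theorem}

\section{The Worst Fluctuations}\label{sec:worst}

This section proves Theorem~\ref{thm:main}. We write $U=U_m$, and we denote the surviving masses of good and bad hypotheses by
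\[
 G=\mu\{h\in V:R_h\le\epsilon\},\qquad B=\mu\{h\in V:R_h>\epsilon\}.
\]
Given the training set, Gibbs learning fails with probability $B/(B+G)$, provided that $B+G>0$. We have to control both the lower tail of $G$ and the dependence between $G$ and $B$.

\subsection{Nested Errors}

The surviving mass fluctuates most when the errors are nested. This is an instance of the classical fact that comonotone sums are largest in the convex order \citep{meilijson,dhaene}. We include a proof of the form that we need.

\begin{lemma}\label{lem:nested}
Let $c,t\in(0,1]$. Let $\chi_h$ be jointly measurable $\{0,1\}$-valued random variables with $\P(\chi_h=1)\ge(1-R_h/c)_+^m$ whenever $R_h\le t$, and put $X=\int_{\{R_h\le t\}}\chi_h\,\mu(\dd h)$. Then, for every continuous, convex, non-increasing $\Phi$ on $[0,1]$,
\[
 \E\,\Phi(X)\le\E\,\Phi\bigl(F(\min\{cU,t\})\bigr).
\]
\end{lemma}

\begin{proof}
Put $X^*=F(\min\{cU,t\})$. By piecewise linear interpolation, $\Phi$ is a uniform limit of functions of the form $\mathrm{const}-\sum_ic_i\min\{x,z_i\}$ with $c_i\ge0$. It therefore suffices to show that $\E\min\{X,z\}\ge\E\min\{X^*,z\}$. Since $X,X^*\le F(t)$, we may assume that $0<z\le F(t)$.

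Let $r_0=\min\{r:F(r)\ge z\}\le t$. Define $\omega(h)$ to be $1$ if $R_h<r_0$, to be $0$ if $R_h>r_0$, and to be a constant in $[0,1]$ if $R_h=r_0$, the constant being chosen so that $\int\omega\,\dd\mu=z$. Then
\[
 \min\{X,z\}\ge\int\omega(h)\chi_h\,\mu(\dd h),\qquad
 \min\{X^*,z\}=\int\omega(h)\ind{R_h\le cU}\,\mu(\dd h).
\]
For the equality, note that both sides are $z$ if $cU\ge r_0$ and $F(cU)$ otherwise. Now take expectations and use $\P(R_h\le cU)=(1-R_h/c)_+^m$.
\end{proof}

\subsection{Arbitrary Correlations}

We prove the upper bound. Put $w=W_{m-1}>0$ and $G^*=F(\min\{U,\epsilon\})$, and define
\[
 \psi(x)=\frac1{x+5w},\qquad \varphi(x)=\Bigl(1-\sqrt{x\psi(x)}\Bigr)^2 .
\]
Both functions are convex and decreasing. For $\varphi$ this holds because $\sqrt{x\psi(x)}$ is concave, increasing and less than $1$. If $B+G>0$, the inequality of arithmetic and geometric means gives $G/(B+G)+(B+G)\psi(G)\ge2\sqrt{G\psi(G)}$, which rearranges to
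\[
 \frac{B}{B+G}\le\varphi(G)+B\,\psi(G).
\]
The right-hand side equals $1$ when $B=G=0$. Hence, whatever is returned in that case,
\begin{equation}\label{eq:split}
 \P(\Rerm>\epsilon)\le\E\,\varphi(G)+\E[B\,\psi(G)].
\end{equation}
Lemma~\ref{lem:nested} with $c=1$ and $t=\epsilon$ gives $\E\varphi(G)\le\E\varphi(G^*)$.

The second term in~\eqref{eq:split} is linear in $B$, so the bad hypotheses can be treated one at a time:
\[
 \E[B\,\psi(G)]=\int_{\{\epsilon<R_h<1\}}(1-R_h)^m\;\E[\psi(G)\mid h\in V]\;\mu(\dd h).
\]
Fix such an $h$ and put $c=1-R_h$. Conditionally on $h\in V$ the examples are still independent, each being drawn from the data distribution conditioned on $h$ being correct. Any other hypothesis $h'$ errs on such an example with probability at most $R_{h'}/c$. Lemma~\ref{lem:nested}, applied under the conditional law, gives
\[
 \E[\psi(G)\mid h\in V]
 \le\int_0^c\frac mc\Bigl(1-\frac uc\Bigr)^{m-1}\psi\bigl(F(\min\{u,\epsilon\})\bigr)\,\dd u
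 \le\frac1c\,\E\psi(G^*),
\]
where the last step uses $1-u/c\le1-u$. Consequently $\E[B\psi(G)]\le w\,\E\psi(G^*)$, and
\[
 \P(\Rerm>\epsilon)\le\E\bigl[\varphi(G^*)+w\,\psi(G^*)\bigr].
\]
Finally, put $s=\sqrt{x\psi(x)}\in[0,1)$. Then $w\psi(x)=(1-s^2)/5$ and $w/(w+x)=(1-s^2)/(1+4s^2)$, so that
\[
 \frac65\,\frac{w}{w+x}-\varphi(x)-w\psi(x)
 =\frac{s(1-s)\bigl((4s-3)^2+1\bigr)}{5(1+4s^2)}\ge0 .
\]
This proves that $\P(\Rerm>\epsilon)\le\frac65q_m(W_{m-1})$.

\subsection{A Nearly Extremal Scenario}\label{sec:extremal}

For the lower bound, let an input be a pair $(u,j)$, uniformly distributed on $[0,1)\times\{1,\dots,N\}$. Let a hypothesis be a pair $(r,\theta)$, where $r\sim\rho$ and, independently, $\theta$ is uniform on $[0,1)^N$. The hypothesis errs on $(u,j)$ when
\[
 \begin{cases}
 u<r & \text{if } r\le\epsilon,\\
 (u+\theta_j)\bmod1<r & \text{if } r>\epsilon .
 \end{cases}
\]
In both cases its risk is exactly $r$, so the risk distribution is $\rho$.

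A good hypothesis survives if and only if $r\le\min_iu_i$. Thus $G=F(\min\{U,\epsilon\})$ with $U=\min_iu_i$. Suppose that the indices $j_1,\dots,j_m$ in the training set are distinct. For this fixed training set and for fixed $r>\epsilon$, the $m$ errors depend on different coordinates of $\theta$. They are therefore independent under $\mu$, and $B=W_m$ exactly. The indices are independent of $U$, and are distinct with probability at least $1-m^2/N$. Hence
\[
 \P(\Rerm>\epsilon)\ge(1-m^2/N)\,q_m(W_m).
\]
Letting $N\to\infty$ completes the proof of Theorem~\ref{thm:main}.\qed

\section{Revisiting the Learning Rule}\label{sec:rule}

In the scenario just constructed, Gibbs learning fails because it discards good hypotheses after a single error. The obvious remedy is \emph{Gibbs learning with tolerance $t$}, which draws from $\mu$ conditioned on $\{h:L_h\le tm\}$. More generally, a \emph{selection rule} is any randomised map from training sets to $\Hs$. It may depend on $\Hs$, $\mu$, $\rho$ and $\epsilon$, and may inspect the joint pattern of errors of all hypotheses. It does not know the data distribution.

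The performance of the best rule can be found exactly when $a$ is large. Consider densities $\rho_a$ such that
\begin{equation}\label{eq:limit}
 \rho_a^{1/a}\to g\quad\text{uniformly on $[0,1]$ as }a\to\infty,
\end{equation}
where $g$ is continuous, positive on $(0,1)$, and zero at $0$. Thus $\ln g$ is the risk entropy of \citet{belcher} per unit of attunement. For $\Beta(a,\beta a)$ with fixed $\beta>0$, Stirling's formula gives $g(r)\propto r(1-r)^\beta$. For the risk distribution of the realisable perceptron, $g(r)=\sin(\pi r)$. Write $\kl(s,r)=s\ln\frac sr+(1-s)\ln\frac{1-s}{1-r}$, and define
\[
 \alpha^*(\epsilon)=\inf_{0<s<\epsilon}\ \sup_{\epsilon\le r<1}\ \frac{\ln g(r)-\ln g(s)}{\kl(s,r)} .
\]

\begin{theorem}\label{thm:rule}
Assume~\eqref{eq:limit}, and let $g$ have a positive derivative at $\epsilon\in(0,1)$. Fix $\alpha>0$ and let $m=\lceil\alpha a\rceil$.
\begin{enumerate}
\item[(i)] If $\alpha>\alpha^*(\epsilon)$, there is a $t\in(0,\epsilon)$ such that Gibbs learning with tolerance $t$ returns a risk above $\epsilon$ with probability exponentially small in $a$, uniformly over all scenarios with risk distribution $\rho_a$.
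\item[(ii)] If $\alpha<\alpha^*(\epsilon)$, then for all large $a$ there are a space $(\Hs,\mu)$ and a finite family of data distributions with the following properties. Each member of the family has risk distribution exactly $\rho_a$ and admits a hypothesis of zero risk. Every selection rule returns a risk above $\epsilon$ with probability $1-o(1)$ on some member, where the $o(1)$ does not depend on the rule.
\end{enumerate}
\end{theorem}

For the $\beta$-Risk model the threshold is governed by the constant
\[
 c^*=\min_{z>0}\frac{z}{1-(1+z)\e^{-z}}=3.3509\ldots
\]
The minimum is attained at the positive root $z=1.793\ldots$ of $\e^z=1+z+z^2$, and equals $1+z+1/z$.

\begin{corollary}\label{cor:beta}
For $\rho_a=\Beta(a,\beta a)$ and $\epsilon<1/(1+\beta)$,
\[
 c^*\Bigl(\frac1\epsilon-1-\beta\Bigr)\ \le\ \alpha^*(\epsilon)\ \le\ \frac{c^*}\epsilon .
\]
\end{corollary}

The annealed risk $a/(a+\beta a+m)$ reaches $\epsilon$ at $m/a=1/\epsilon-1-\beta$. In the worst case, every selection rule needs at least $c^*$ times as many examples. Moreover, for $\beta=1$ and $\epsilon\le1/6$ we have $c^*(1/\epsilon-2)>2/\epsilon+1$. So for any fixed $\delta<1$ and large $a$, \emph{no} selection rule satisfies the bound~\eqref{eq:source} in all scenarios.

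Part (i) of Theorem~\ref{thm:rule} uses standard ideas. In fact, optimising the two temperatures in the localised bound of \citet[Section~1.3.3]{catoni} for a power law leads to the same constant $c^*$ for the expected risk. Part (ii) shows that this constant is intrinsic to the problem. For completeness we give a finite-sample bound which has the additive form of~\eqref{eq:source} and, up to rounding, the optimal coefficient of $a/\epsilon$. The rule does not need to know $a$.

\begin{proposition}\label{prop:tol}
Let $\rho$ be $a$-regular with $a>0$, let $\epsilon,\delta\in(0,1)$, and put $\ell=\ln(4/\delta)$. In every scenario, Gibbs learning with tolerance $\epsilon/6$ returns a risk of at most $\epsilon$ with probability at least $1-\delta$, provided that
\[
 m\ \ge\ \frac{3.351\,a+4\sqrt{a\ell}+6\ell}{\epsilon}.
\]
\end{proposition}

\section{Conclusions}

The distribution of risks is enough to guarantee generalisation, whatever the capacity of the machine and the correlations between its hypotheses. In this respect the proposal of \citet{marcu} survives the removal of their approximation. The quantitative picture changes, however. For large $a$, small $\epsilon$ and fixed confidence, the annealed approximation predicts that $a/\epsilon$ examples suffice. In the worst case the best selection rule needs $c^*a/\epsilon$, and Gibbs learning needs $(a\ln a)/\epsilon$.

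The lower bounds concern the worst scenario with a given $\rho$. They are compatible with the annealed approximation being conservative for particular machines, such as the Gaussian perceptron, but any proof of this must use more than $\rho$. Theorem~\ref{thm:rule}(ii) applies to rules that return a member of $\Hs$, and says nothing about majority votes. We do not know whether the factor $6/5$ in Theorem~\ref{thm:main} can be removed by an equally simple exact formula.

\appendix
\vspace{1cm}
{\noindent\huge\textbf{Appendices}}

\section{Sharp Probably Approximately Correct Bound}\label{app:pac}

We prove Theorem~\ref{thm:pac}. Put $L=\ln(a/\delta)>2$, and note that $a\e^{-\Lambda}=\delta L^{-(1-1/a)}$.

\begin{lemma}\label{lem:tail}
Let $\rho$ be $a$-regular with $a\ge2$, and suppose that $y=(m-1)\lambda/a\ge2$. Then
\[
 \Delta_m(\rho,\epsilon)\le3.4\,a\,y^{1-1/a}\,\e^{-y}.
\]
\end{lemma}

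\begin{proof}
If $\rho$ has no mass above $\epsilon$ there is nothing to prove. Otherwise let $C=\rho(\epsilon)/(a\epsilon^{a-1})>0$. Regularity gives $F(u)\ge Cu^a$ for $u\le\epsilon$, and $\rho(r)\le Car^{a-1}$ for $r\ge\epsilon$. Put $n=m-1$. For $r=\epsilon+v$ with $v\ge0$,
\[
 r^{a-1}(1-r)^n\le\epsilon^{a-1}(1-\epsilon)^n
 \exp\Bigl(-\frac v\epsilon\Bigl[\frac{n\epsilon}{1-\epsilon}-(a-1)\Bigr]\Bigr).
\]
The square bracket is at least $a(y-1)$. Integrating over $v$ gives
\[
 W_{m-1}\le C\tau^a,\qquad\text{where }\tau=\epsilon\,\e^{-y}(y-1)^{-1/a}.
\]
The density of $U_m$ is at most $m$, and $\int_0^\infty\dd v/(1+v^a)=(\pi/a)/\sin(\pi/a)\le\pi/2$. Therefore
\[
 q_m(W_{m-1})\le\E\left[\frac1{1+(\min\{U_m,\epsilon\}/\tau)^a}\right]
 \le\frac\pi2\,m\tau+\Bigl(\frac\tau\epsilon\Bigr)^a .
\]
Since $ay\ge4$, we have $m\epsilon\le ay+1\le\frac54ay$ and $(\tau/\epsilon)^{a-1}\le\e^{-2}\le\e^{-2}ay/4$. As $5\pi/8+\e^{-2}/4<2$, it follows that $q_m(W_{m-1})\le2ay\,\tau/\epsilon$. Now use $(y-1)^{-1/a}\le\sqrt2\,y^{-1/a}$, Theorem~\ref{thm:main}, and $\frac65\cdot2\sqrt2<3.4$.
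\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
The bound in Lemma~\ref{lem:tail} decreases with $y$. At $y=\Lambda+3$ it equals $3.4\,\e^{-3}\delta\,(y/L)^{1-1/a}$. This is less than $\delta$, because $3.4\,\e^{-3}<0.17$ and $y/L\le5$. Part (i) follows. So does the upper bound in (ii), since then $m^*\le2+a(\Lambda+3)/\lambda$ and $a/\lambda\ge2$.

For the lower bound, write the beta density as $\rho(r)=Car^{a-1}(1-r)^{b-1}$, and now put
\[
 y=\frac{\lambda(m+b)}a,\qquad\tau=\epsilon\,\e^{-y}y^{-1/a}.
\]
As $b\ge1$, we have $F(u)\le Cu^a$. Using $r\ge\epsilon$ in the integral, and then $\epsilon\le\lambda$, we also have
\[
 W_m\ge Ca\epsilon^{a-1}\frac{(1-\epsilon)^{m+b}}{m+b}\ge C\tau^a .
\]
Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:lower}
 \Delta_m(\rho,\epsilon)\ge\E\left[\frac1{1+(U_m/\tau)^a}\right]
 \ge\tfrac12\P(U_m\le\tau)\ge\tfrac12\bigl(1-\e^{-m\tau}\bigr).
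\end{equation}
Take $m=\lfloor a(\Lambda-3)/\lambda-b\rfloor$. Since $\lambda/a<0.35$, we have $\Lambda-3.35\le y\le\Lambda-3$. Since $L\ge5$, we have $\Lambda\ge L+0.8$, and so $y\ge L-2.55\ge0.49L\ge2.45$. For $\epsilon\le1/2$ we have $\epsilon/\lambda\ge0.72$, whence
\[
 m\epsilon=ay\,\epsilon/\lambda-b\epsilon\ge a(0.72y-0.5)\ge ay/2 .
\]
In particular $m\ge1$, and
\[
 m\tau\ge\tfrac12a\,y^{1-1/a}\e^{-y}\ge\tfrac12\e^3\delta\,(y/L)^{1-1/a}>4\delta .
\]
For $0<\delta\le1/4$ we have $\frac12(1-\e^{-4\delta})>\delta$. Thus $\Delta_m(\rho,\epsilon)>\delta$, and
\[
 m^*\ge m+1>a(\Lambda-3)/\lambda-b\ge a(\Lambda-4)/\lambda .\qedhere
\]
\end{proof}

In the numerical example of Section~\ref{sec:framework}, $y=2.169\ldots$ and $\tau>1.13\times10^{-3}$. Restricting the expectation in~\eqref{eq:lower} to $U_m\le10^{-3}$ gives $\Delta_m\ge(1-\e^{-21})/(1+1.13^{-100})>0.9999$.

\section{Asymptotic Behaviour of the Expected Risk}\label{app:mean}

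\begin{proof}[Proof of Theorem~\ref{thm:mean}]
\emph{The bound for each $m$.} Let $Y=-\frac{m-1}a\ln(1-\Rerm)$, so that $\Rerm\le aY/(m-1)$. Lemma~\ref{lem:tail} gives $\P(Y>y)\le3.4\,ay\,\e^{-y}$ for $y\ge2$. With $y_0=\ln a+\ln\ln a+3$,
\[
 \E Y\le y_0+3.4\,a(y_0+1)\e^{-y_0}
 =y_0+3.4\,\e^{-3}\,\frac{\ln a+\ln\ln a+4}{\ln a}\le y_0+1,
\]
since the last fraction is at most $5+1/\e$.

\emph{The cumulative bound.} We use the volume-ratio argument of \citet{hks}. Let $Z_k$ be the mass of the hypotheses that fit the first $k$ examples, so that $Z_0=1$. Averaging over example $k+1$ shows that
\[
 \bar R_k=\E[1-Z_{k+1}/Z_k]\le\E\ln(Z_k/Z_{k+1}).
\]
Hence $\sum_{k<m}\bar R_k\le\E[-\ln Z_m]$. Apply Lemma~\ref{lem:nested} with $c=t=1$ and $\Phi(x)=-\ln(x+\eta)$, and let $\eta\downarrow0$. By monotone convergence and $F(u)\ge u^a$,
\[
 \E[-\ln Z_m]\le\E[-\ln F(U_m)]\le a\,\E[-\ln U_m]=a\sum_{k=1}^m\frac1k .
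\]

\emph{The lower bound.} We repeat the construction of Section~\ref{sec:extremal} on widely separated scales. By assumption $\rho(r)/r^{a-1}$ increases to a limit $Ca\in(0,\infty)$ as $r\downarrow0$, so $F(u)\le Cu^a$. Put $x=a\ln a$, and choose integers with $m_1>2x$ and $m_{k+1}\ge(k+1)m_k$. The intervals $I_k=(x/m_k,2x/m_k]$ are disjoint.

An input is a sequence $(u,j^{(1)},j^{(2)},\dots)$ of independent variables, with $u$ uniform on $[0,1)$ and $j^{(k)}$ uniform on $\{1,\dots,m_k^3\}$. A hypothesis is a pair $(r,\theta)$, where $r\sim\rho$ and $\theta$ is an independent sequence of independent uniform variables. If $r\in I_k$, it errs when $(u+\theta_{j^{(k)}})\bmod1<r$. If $r$ lies in none of the $I_k$, it errs when $u<r$. Its risk is $r$ in either case.

Take $m=m_k$ and $\epsilon=x/m$, and let $k\to\infty$. With probability at least $1-1/m$, the training examples have distinct values of $j^{(k)}$. In that case
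\[
 B\ge\int_{I_k}(1-r)^m\rho(r)\,\dd r=Cm^{-a}\bigl(A+o(1)\bigr),\qquad
 A=a\int_x^{2x}v^{a-1}\e^{-v}\,\dd v .
\]
Every good hypothesis either makes nested errors or has risk at most $2x/m_{k+1}$. Thus
\[
 G\le F(U_m)+F(2x/m_{k+1})\le Cm^{-a}\bigl((mU_m)^a+o(1)\bigr).
\]
Now $A\ge ax^{a-1}\e^{-x}(1-\e^{-x})\ge\frac12(\ln a)^{a-1}$. Also $mU_m\le\frac12\ln a$ with probability at least $1-a^{-1/2}$. When both events occur, $G/B\le2^{1-a}\ln a+o(1)\le a^{-1/2}+o(1)$. Therefore
\[
 \liminf_{k\to\infty}\P(\Rerm>x/m_k)\ge1-2/\sqrt a,
\]
and the claim follows from $m\bar R_m\ge x\,\P(\Rerm>x/m)$.
\end{proof}

\section{The Optimal Selection Rule}\label{app:rule}

\subsection{Learning with a Tolerance}

Let $R_{\mathrm{tol}}$ be the risk returned by Gibbs learning with tolerance $t$. Suppose that $0<s<t<\epsilon$ and $F(s)>0$. By the Chernoff bound, a hypothesis with risk at most $s$ has $L_h>tm$ with probability at most $\e^{-m\kl(t,s)}$. Likewise, one with risk $r>\epsilon$ has $L_h\le tm$ with probability at most $\e^{-m\kl(t,r)}$. By Markov's inequality, the accepted hypotheses have mass at least $F(s)/2$, except with probability $2\e^{-m\kl(t,s)}$. Hence
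\begin{equation}\label{eq:tol}
 \P(R_{\mathrm{tol}}>\epsilon)\le2\e^{-m\kl(t,s)}+\frac2{F(s)}\int_\epsilon^1\e^{-m\kl(t,r)}\rho(r)\,\dd r .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rule}(i)]
Choose $\max\{\alpha^*,0\}<\alpha_1<\alpha_2<\alpha$. There is an $s\in(0,\epsilon)$ with $g(r)\le g(s)\e^{\alpha_1\kl(s,r)}$ for all $r\in[\epsilon,1)$. By~\eqref{eq:limit} and the continuity of $g$, uniformly in such $r$,
\[
 \rho_a(r)\le\bigl(g(s)+o(1)\bigr)^a\e^{a\alpha_1\kl(s,r)},\qquad
 F(s)\ge\bigl(g(s)-o(1)\bigr)^a .
\]
With $H$ denoting the binary entropy,
\[
 \kl(s,r)-\kl(t,r)=H(t)-H(s)+(t-s)\ln\frac r{1-r}.
\]
Both $1/\kl(s,r)$ and $|\ln\frac r{1-r}|/\kl(s,r)$ are bounded on $[\epsilon,1)$. So we can fix $t\in(s,\epsilon)$ close enough to $s$ that $\alpha\,\kl(t,r)\ge\alpha_2\,\kl(s,r)$ on this interval. The second term of~\eqref{eq:tol} is then at most $\exp(-a(\alpha_2-\alpha_1)\kl(s,\epsilon)+o(a))$. The first term is also exponentially small in $a$.
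\end{proof}

\subsection{The Converse}

The idea is to divide the good risks into narrow bands, and to hide the hypotheses of each band among exponentially many bad copies. The risks within a copy are translates of those in the band, so that its internal structure does not give it away. Hiding a good classifier among bad ones with independent errors is a familiar device \citep{grunwald}. The final step is the strong converse argument from channel coding \citep{wolfowitz,verdu}.

\begin{proof}[Proof of Theorem~\ref{thm:rule}(ii)]
\emph{Step 1: the bands.} For every $s\in[0,\epsilon]$ there is an $r\in(\epsilon,1)$ with
\begin{equation}\label{eq:gap}
 g(r)>g(s)\,\e^{\alpha\kl(s,r)} .
\end{equation}
For $0<s<\epsilon$ this follows from $\alpha<\alpha^*$ and continuity in $r$. For $s=0$ it follows from $g(0)=0$. For $s=\epsilon$ it holds when $r$ is slightly larger than $\epsilon$, because $g'(\epsilon)>0$ and $\kl(\epsilon,r)=O((r-\epsilon)^2)$. By compactness, $r$ can always be taken from a fixed finite set, with a gap in~\eqref{eq:gap} that is bounded away from zero.

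Let $J$ be a large integer, $w=\epsilon/J$, and $s_j=jw$ for $0\le j<J$. For $0\le p<1-w$, let $Q_p$ be the distribution with mass $p$ at $-1$, density $1$ on $[0,w]$, and mass $1-p-w$ at $1$. Its relative entropy satisfies
\[
 D(Q_s\|Q_r)=s\ln\frac sr+(1-s-w)\ln\frac{1-s-w}{1-r-w}\ \longrightarrow\ \kl(s,r)\qquad(w\to0),
\]
uniformly over $s\in[0,\epsilon]$ and $r$ in the finite set. We can therefore fix $J$, and numbers $r_j\in(\epsilon,1-w)$, such that
\[
 \min_{[r_j,r_j+w]}g>\e^{\alpha D_j}\max_{[s_j,s_j+w]}g,\qquad\text{where }D_j=D(Q_{s_j}\|Q_{r_j}).
\]
None of these choices depends on $a$. Define
\[
 M_j=1+\left\lfloor\frac{\inf_{[r_j,r_j+w]}\rho_a}{J\,\sup_{[s_j,s_j+w]}\rho_a}\right\rfloor .
\]
By~\eqref{eq:limit}, there is an $\eta>0$ such that $M_j\ge\e^{mD_j+2\eta a}$ for all $j$ and all large $a$.

\emph{Step 2: the scenarios.} There are two kinds of hypotheses. The first kind are triples $(j,i,v)$ with $0\le j<J$, $1\le i\le M_j$ and $0\le v\le w$. For each $(j,i)$, the measure $\mu$ has density $\rho_a(s_j+v)$ in $v$. The second kind are numbers $r\in(\epsilon,1)$, with density
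\[
 \rho_a(r)-\sum_j(M_j-1)\,\rho_a(s_j+r-r_j)\,\ind{r_j\le r\le r_j+w}.
\]
This is non-negative, because each summand is at most $\rho_a(r)/J$. The total mass of $\mu$ is one.

An input consists of a number $u$ and an array $(\xi_{ji})$. The hypothesis $(j,i,v)$ errs when $\xi_{ji}<v$, and the hypothesis $r$ errs when $u<r$. The data distributions are indexed by vectors $(i_0,\dots,i_{J-1})$ with $1\le i_j\le M_j$. Under each of them all coordinates are independent, $u$ is uniform on $[0,1]$, and
\[
 \xi_{ji}\sim Q_{s_j}\ \text{ if }i=i_j,\qquad \xi_{ji}\sim Q_{r_j}\ \text{ otherwise}.
\]
The risk of $(j,i,v)$ is $s_j+v$ if $i=i_j$, and $r_j+v$ otherwise. The risk of the hypothesis $r$ is $r$. Adding the densities shows that the risk distribution is exactly $\rho_a$. The hypothesis $(0,i_0,0)$ has zero risk. Only the hypotheses $(j,i_j,v)$ have risk at most $\epsilon$.

\emph{Step 3: the indices cannot be found.} Draw the indices $i_j$ independently and uniformly. Given a selection rule, put $\hat\imath_j=i$ if its output has the form $(j,i,v)$, and $\hat\imath_j=1$ otherwise. The rule succeeds with probability at most $\sum_j\P(\hat\imath_j=i_j)$.

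Fix $j$. Let $\P_i$ be the law of the training set and of the rule's own randomness given $i_j=i$. Let $\P_0$ be the law obtained by giving all the variables $\xi_{j1},\dots,\xi_{jM_j}$ the distribution $Q_{r_j}$, and leaving everything else unchanged. Under $\P_i$, the variable $T_i=\ln(\dd\P_i/\dd\P_0)$ is a sum of $m$ independent copies of a bounded variable, whose mean is $D_j$ and whose law does not depend on $a$ or $i$. By Chebyshev's inequality,
\[
 \P_i(\hat\imath_j=i)\le\P_i(T_i>mD_j+\eta a)+\e^{mD_j+\eta a}\,\P_0(\hat\imath_j=i)
 =O(1/a)+\e^{mD_j+\eta a}\,\P_0(\hat\imath_j=i).
\]
Averaging over $i$ gives
\[
 \P(\hat\imath_j=i_j)\le O(1/a)+\e^{mD_j+\eta a}/M_j\le O(1/a)+\e^{-\eta a}.
\]
As $J$ is fixed, the average probability of success is $O(1/a)$, uniformly over rules. For each rule, some member of the family does no better than the average.
\end{proof}

\subsection{Evaluating the Constant}

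Put $K(s,r)=r-s-s\ln(r/s)$. The identities
\[
 K(s,r)=\int_s^r\frac{u-s}{u}\,\dd u,\qquad \kl(s,r)=\int_s^r\frac{u-s}{u(1-u)}\,\dd u
\]
show that $K(s,r)\le\kl(s,r)$ for all $s,r\in(0,1)$, and that $\kl(s,r)\le K(s,r)/(1-r)$ when $s<r$.

\begin{proof}[Proof of Corollary~\ref{cor:beta}]
With $z=\ln(r/s)$ we have $K(s,r)=s(\e^z-1-z)$. It follows that $\ln(r/s)/K(s,r)$ decreases in $r>s$, and that
\[
 \inf_{0<s<\epsilon}\frac{\ln(\epsilon/s)}{K(s,\epsilon)}=\frac{c^*}\epsilon .
\]
The upper bound now follows from $g(r)/g(s)\le r/s$ and $\kl\ge K$. For the lower bound take $r=\epsilon$, and combine $\kl(s,\epsilon)\le K(s,\epsilon)/(1-\epsilon)$ with
\[
 \ln\frac{g(\epsilon)}{g(s)}=\int_s^\epsilon\Bigl(1-\frac{\beta u}{1-u}\Bigr)\frac{\dd u}u
 \ge\frac{1-\epsilon-\beta\epsilon}{1-\epsilon}\,\ln\frac\epsilon s .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tol}]
Put $x=m\epsilon$, $t=\epsilon/6$, $\gamma=2\sqrt{\ell/a}$, $z=\gamma+\gamma^2/2$ and $s=t\e^{-z}$. Since $\e^{-z}\ge1-\gamma$ and $x\ge3a$,
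\[
 m\,\kl(t,s)\ge mt\,(\e^{-z}-1+z)\ge\frac x6\cdot\frac{\gamma^2}2\ge\ell .
\]
Next let $\kappa=(5-\ln6)/6$, so that $\kappa>1/2$ and $3.351\,\kappa>\ln6$. For $r=\epsilon v$ with $v\ge1$,
\[
 m\,\kl(t,r)\ge mK(t,r)=x\bigl(\kappa+v-1-\tfrac16\ln v\bigr)\ge x\bigl(\kappa+\tfrac56\ln v\bigr).
\]
Regularity gives $\rho(r)\le ar^{a-1}F(s)/s^a$ for $r\ge s$. As $5x/6\ge2a$, we obtain
\begin{align*}
 \frac1{F(s)}\int_\epsilon^1\e^{-m\kl(t,r)}\rho(r)\,\dd r
 &\le\Bigl(\frac\epsilon s\Bigr)^a\e^{-\kappa x}\;a\int_1^\infty v^{a-1-5x/6}\,\dd v\\
 &\le\exp\bigl(a\ln6+2\sqrt{a\ell}+2\ell-\kappa x\bigr)\le\e^{-\ell}.
\end{align*}
By~\eqref{eq:tol}, the probability of failure is at most $4\e^{-\ell}=\delta$.
\end{proof}

\end{document}
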